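# Near-Optimal Filtering of Random Noise with a Black-Box Compressor

Claude

*Autonomous unpublished manuscript*

*Keywords: Occam filters, lossy compression, Bayes risk*

An Occam filter compresses a noisy signal with the allowed loss equal to the noise strength. Natarajan bounded its residual noise by the length of the compressed output. We show that if the compressor is run on $K$ perturbed copies of the data, the length can be replaced by the redundancy $\Delta$: the expected length minus the information that the compressor's input carries about the signal. For white Gaussian noise of variance $\sigma^2$, every signal distribution on $\mathbb R^n$ of finite variance, and every $0<\eta\le1$, our filter has mean squared error at most

$$\Big(1+\eta+\frac1K\Big)M\big((1+2\eta)\sigma^2\big)+\frac{48\sigma^2\Delta}{\eta^2n},$$

where $M(v)$ is the least error of any filter at noise variance $v$. The constant $1+1/K$ is optimal among filters that see only $K$ decompressed outputs, and some inflation of the noise variance is necessary. We also prove an additive bound for uniform noise and compressors that obey the $L_\infty$ metric and accept missing samples.

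## 1. Introduction

A good compressor spends its bits on the structure in its input. Natarajan (1994) turned this into a filter. Treat the compressor as a black box, set its loss knob to the strength of the noise, and decompress. He proved that if the output has expected length $S$ on $n$ samples, the residual noise is $O((S/n)^{1/2})$. This holds in the $L_1$ metric for uniform noise, and in the power metric for bounded noise of zero mean.

Such a bound charges every bit of the output as if it had been spent on noise. But a box must spend some bits on the signal, and if the signal is complex, the bound is large even for a perfect box. Can we charge only for the bits that are wasted? With one run of the box this does not lead to the optimal error, since even an ideal box can give twice that error (Donoho, 2002). Running a deterministic box again on the same input gains nothing. We therefore perturb the input.

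*Add a little fresh noise to the data, compress with the allowed loss equal to the total noise strength, and decompress. Repeat, and average the results.*

We show that in Gaussian noise this makes any box that wastes few bits into a nearly optimal filter, measured against the best filter for slightly stronger noise. The filter needs no knowledge of the signal distribution or of the inside of the box.

The first part of the paper gives the algorithms and a comparison with the Wiener filter. The second part contains the proofs. Theorem 1 treats the $L_\infty$ metric with uniform noise, and some other memoryless noise, where we perturb the input by withholding samples. Theorem 2, our main result, treats the $L_2$ metric with Gaussian noise. Theorem 3 gives lower bounds. All bounds are in expectation over the signal and the noise. A fixed signal, as in Natarajan's paper, is the special case of a point mass.

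The closest earlier work is of two kinds. Zafari, Chen and Jalali (2025) prove finite-sample bounds, uniform over a signal class, for projection onto a codebook. In Gaussian noise their squared error is of the order of the code's distortion plus $\sigma^2S/n$, so the whole length is still charged. Sharper results are asymptotic and concern stationary ergodic signals. Donoho (2002) and Weissman and Ordentlich (2005) show that an optimal code behaves empirically like a sample from the posterior. Song, Özgür and Weissman (2025) determine its limiting loss for finite alphabets under a mixing condition, obtaining twice the optimum for squared error. For stationary ergodic discrete sources, further processing of empirical statistics reaches the optimum in the limit (Weissman and Ordentlich, 2005; Jalali and Weissman, 2012). Our bounds hold at every $n$ and assume no stationarity, ergodicity or mixing. Theorem 2 also controls the leading constant when the optimal error tends to zero.

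Averaging over perturbed inputs is an old device. It appears in cycle spinning (Coifman and Donoho, 1995), in bagging and output smearing (Breiman, 1996, 2000), and in the patch averaging tested by Zafari, Chen and Jalali. What we add is the guarantee for an arbitrary compressor.

# Part 1: Application

## 2. Preliminaries

The noise-free sequence $X=(X_1,\dots,X_n)$ is random, with an arbitrary joint distribution. The noisy sequence is $Y$. We write $Y_A$ for the samples indexed by a set $A$, and $Y_{-i}$ for all samples but the $i$th. The Euclidean norm is $|\cdot|$, so the power metric is $|x-y|^2/n$. Entropy, differential entropy, mutual information and relative entropy are denoted $H$, $h$, $I$ and $\mathrm{KL}$. These and all code lengths are measured in nats.

A *box* consists of a compression algorithm and a decompression algorithm. The first outputs a word $u$ of a fixed prefix-free code, and may toss private coins, afresh on each run. The second maps $u$ alone to a sequence of $n$ values. The lengths satisfy Kraft's inequality $\sum_ue^{-\ell(u)}\le1$. We write $g$ for the decompressed output of one run and $S$ for its expected length, assumed finite.

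**Gaussian noise.** Here $\mathbf E|X|^2<\infty$ and $Y=X+\sigma N$, where $N$ is a standard normal vector independent of $X$. Put

$$I(v)=I(X;X+\sqrt vN),\qquad M(v)=\frac1n\mathbf E\big|X-\mathbf E[X\mid X+\sqrt vN]\big|^2 .$$

The function $M$ is nondecreasing. With its knob at $D$, on input $Z$ distributed as $X+\sqrt DN$, the box must satisfy

$$\mathbf E|Z-g|^2\le nD. \tag{1}$$

Every box that obeys the $L_2$ metric in Natarajan's sense does so. Its *redundancy* is $\Delta=S-I(D)$.

**Uniform and other memoryless noise.** Here, given $X$, the $Y_i$ are independent with densities $w(\cdot|X_i)$ with respect to a finite measure. We assume $w(y|x)\le\bar w(y)$ for a bounded function $\bar w$, and put $\Omega=\int\bar w\ge1$. Let $A$ be a random set that omits each index independently with probability $\alpha$. The box receives only $(A,Y_A)$ and must satisfy

$$\mathbf E\sum_{i\in A}\ln\frac{w(Y_i|g_i)}{w(Y_i|X_i)}\ge0. \tag{2}$$

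Its redundancy is $\Delta=S-I(X;Y_A\mid A)$. This is the likelihood-based loss used by Weissman and Ordentlich and by Song, Özgür and Weissman.

Suppose the signal lies in $[-a,a]$ and the noise is uniform on $[-b,b]$. Then (2) says that $|Y_i-g_i|\le b$ at the samples shown to the box, which is the $L_\infty$ constraint. Clipping $g$ to $[-a,a]$ preserves it, and we may take $\Omega=1+a/b$.

In both settings the proofs will show that $\Delta\ge0$. Boxes of very small redundancy exist, though they need not be fast. Li and El Gamal (2018, Theorem 2) prove that for any source and any distortion with values in $[0,\infty]$, a constraint on expected distortion can be met with any expected length above $R+\log_2(R+1)+6$ bits. Here $R$ is the rate-distortion function in bits. Since $X$ itself satisfies (1) and (2), for every signal distribution there is a box whose redundancy is at most logarithmic in the mutual information, plus a constant.

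## 3. The General Algorithm

For Gaussian noise we perturb the input by adding noise.

```
Dithered Filter
input Y, σ², η, K
begin
    for k = 1,...,K
        Add fresh white Gaussian noise of variance ησ² to Y;
        Compress with allowed loss (1+η)σ², and decompress;
    Output the average of the K decompressed sequences;
end
```

In the second setting, fix a bounded nonnegative error function $\Lambda(x,z)$. For a distribution $\mu$ of a single signal value, let $\phi_\mu(y)$ be a Bayes rule, that is, a measurable choice of $z$ minimizing $\int\Lambda(x,z)w(y|x)\,d\mu(x)$.

```
Hold-out Filter
input Y, α, K
begin
    for k = 1,...,K
        Withhold each sample independently with probability α;
        Compress the rest, and decompress to obtain n values;
    for i = 1,...,n
        Let μ be the empirical law of the i-th decompressed value
        over the runs that withheld sample i
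        (a fixed point mass if there are none);
        Output the Bayes rule for μ, evaluated at Y_i;
end
```

For uniform noise and absolute error, the last step takes the median of those held-out values that lie within $b$ of $Y_i$. If there are none, it outputs $Y_i$ clipped to $[-a,a]$. Predicting a sample from the others and then applying Bayes' rule is the pattern of the universal denoiser of Weissman et al. (2005).

## 4. Comparison with the Wiener Filter

Let the noise be Gaussian and let $X$ be Gaussian, with covariance eigenvalues $\lambda_1,\dots,\lambda_n$. The Wiener filter is then optimal among all filters, and

$$M(v)=\frac1n\sum_j\frac{\lambda_jv}{\lambda_j+v}.$$

Hence $M(cv)\le cM(v)$ for $c\ge1$. By Theorem 2, the error of the Dithered Filter divided by that of the Wiener filter is at most

$$\Big(1+\eta+\frac1K\Big)(1+2\eta)+\frac{48\sigma^2\Delta}{\eta^2\,nM(\sigma^2)}.$$

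For example, let $X$ consist of $n$ equally spaced samples of Brownian motion on the unit interval, with $\sigma$ fixed. Then $\lambda_j$ is of order $n/j^2$, so both $I(\sigma^2)$ and $nM(\sigma^2)$ are of order $n^{1/2}$. A bound of the form $(S/n)^{1/2}$ gives at best the order $n^{-1/4}$. A bound of the form $S/n$ gives the correct order $n^{-1/2}$, up to a constant factor. Our bound shows that any box whose length is within a factor $1+o(1)$ of optimal attains the Wiener error up to a factor $1+O(\eta+1/K)+o(1)$.

# Part 2: Theory

Both upper bounds use an auxiliary observation, slightly more degraded than the input to the box. It appears only in the proofs. We compare the length of the output with the information in this observation, and show that the difference controls the error.

## 5. The $L_\infty$ Metric

We work in the second setting of Section 2. Write $\mu w$ for the density $\int w(\cdot|x)\,d\mu(x)$, and $\|\cdot\|_1$ for the integral norm on densities. Let $R_\mu(\phi)$ be the expected error of a rule $\phi$ on a single sample with prior $\mu$. We assume that for some $\kappa$ and all $\mu,\mu'$,

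$$R_{\mu'}(\phi_\mu)-R_{\mu'}(\phi_{\mu'})\le\kappa\|\mu w-\mu'w\|_1. \tag{3}$$

The Corollary verifies this for uniform noise.

Let $R^*$ be the least expected error per sample of any filter. If $A_t$ omits each index independently with probability $t$, put

$$\Psi(t)=\frac1n\sum_iI\big(X_i;Y_i\mid Y_{A_t\setminus\{i\}},A_t\big).$$

Each term equals $h(Y_i\mid Y_{A_t\setminus\{i\}},A_t)-h(Y_i|X_i)$, so $\Psi$ is nondecreasing. Comparing $w$ with the density $\bar w/\Omega$ shows that each term lies in $[0,\ln\Omega]$.

**Theorem 1:** Assume (2) and (3), and let $0<\alpha\le1/2$. The output $\hat X$ of the Hold-out Filter satisfies

$$\frac1n\sum_i\mathbf E\Lambda(X_i,\hat X_i)\le R^*+4\kappa\left(\frac{\Delta}{\alpha^2n}+\Psi(2\alpha)-\Psi(0)+\alpha\Omega+\frac{\Omega}{\alpha K}\right)^{1/2}. \tag{4}$$

**Proof:** Consider one run, with output word $U$. For a set $B$, let $p(Y_B)$ be the true joint density of the samples in $B$. By Kraft's inequality, $e^{-\ell(U)}\prod_{i\in A}w(Y_i|g_i)/p(Y_A)$ has mean at most one. Jensen's inequality and (2) then give $\Delta\ge0$.

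*Step 1: held-out values predict well.* Let $\mu_i$ be the law of $g_i$ given $Y$ and the event $i\notin A$. It depends only on $Y_{-i}$. Fix $0<\beta\le1-\alpha$. Form $B$ by deleting each element of $A$ independently with probability $\beta/(1-\alpha)$. Given $B$, the other indices belong to $A$ independently with probability $\theta=\beta/(\alpha+\beta)$. Put $q_i=(1-\theta)\mu_iw+\theta\bar w$. We claim that

$$\beta\sum_i\mathbf E\ln\frac{w(Y_i|X_i)}{q_i(Y_i)}\le S-I(X;Y_B\mid B). \tag{5}$$

For a fixed word $u$ that decompresses to $c$, define $r_i(u)=w(Y_i|c_i)/q_i(Y_i)$ and

$$T(u)=e^{-\ell(u)}\cdot\frac{\prod_{i\in B}w(Y_i|c_i)}{p(Y_B)}\cdot\frac{\prod_{i\in A\setminus B}r_i(u)}{\prod_{i\notin B}(1-\theta+\theta r_i(u))}.$$

The $r_i(u)$ depend only on $Y$, so the last factor has mean one given $Y$ and $B$. The middle factor has mean at most one. Thus $\mathbf ET(U)\le\sum_u\mathbf ET(u)\le1$, and so $\mathbf E\ln T(U)\le0$. Now

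$$\begin{aligned}\ln T(U)={}&-\ell(U)+\sum_{i\in A}\ln\frac{w(Y_i|g_i)}{w(Y_i|X_i)}+\ln\frac{\prod_{i\in B}w(Y_i|X_i)}{p(Y_B)}\\&+\sum_{i\in A\setminus B}\ln\frac{w(Y_i|X_i)}{q_i(Y_i)}-\sum_{i\notin B}\ln\big(1-\theta+\theta r_i(U)\big).\end{aligned}$$

The first three terms have total mean at least $-S+I(X;Y_B|B)$, by (2). The mean of the fourth is the left side of (5).

For the fifth, condition on $Y$ and on $i\notin B$. With probability $1-\theta$ we have $i\notin A$, in which case $g_i$ has law $\mu_i$. Otherwise we use $w\le\bar w$. So the conditional mean of $w(Y_i|g_i)$ is at most $q_i(Y_i)$, and that of $r_i(U)$ is at most one. Since $\ln(1-\theta+\theta r)\le\theta(r-1)$, the fifth term, with its sign, has nonnegative mean. This proves (5).

*Step 2: comparison with the posterior.* Let $\mu_i^*$ be the law of $X_i$ given $Y_{-i}$. Then $p_i^*=\mu_i^*w$ is the conditional density of $Y_i$, and

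$$\Psi(0)=\frac1n\sum_i\mathbf E\ln\frac{w(Y_i|X_i)}{p_i^*(Y_i)}.$$

Since entropy is subadditive and the noise is memoryless,

$$I(X;Y_A|A)-I(X;Y_B|B)=I(X;Y_{A\setminus B}\mid Y_B,A,B)\le\beta n\Psi(\alpha+\beta).$$

Take $\beta=\alpha^2$, so that $\theta\le\alpha$ and $\alpha+\beta\le2\alpha$. Normalize $q_i$ to the density $\tilde q_i=q_i/(1-\theta+\theta\Omega)$. The logarithm of the normalizer is at most $\alpha\Omega$, so (5) gives

$$\frac1n\sum_i\mathbf E\,\mathrm{KL}(p_i^*\|\tilde q_i)\le\epsilon:=\frac{\Delta}{\alpha^2n}+\Psi(2\alpha)-\Psi(0)+\alpha\Omega .$$

By Pinsker's and Jensen's inequalities, the average of $\mathbf E\|p_i^*-\tilde q_i\|_1$ is at most $\sqrt{2\epsilon}$. Also $\tilde q_i$ is a mixture of $\mu_iw$ and $\bar w/\Omega$, with weight at most $\min(1,\alpha\Omega)$ on the latter. Hence $\|\tilde q_i-\mu_iw\|_1\le2\sqrt\epsilon$.

*Step 3: finitely many runs.* Let $\hat\mu_i$ be the empirical law used by the filter, formed from $L$ runs. Given $Y$ and $L\ge1$, its atoms are independent with law $\mu_i$. The variance of $\hat\mu_iw(y)$ is therefore at most $\bar w(y)\,\mu_iw(y)/L$. By Cauchy–Schwarz, the conditional mean of $\|\hat\mu_iw-\mu_iw\|_1$ is at most $\sqrt{\Omega/L}$. It is thus at most $2\sqrt{\Omega/(L+1)}$, a bound that also holds for $L=0$. Since $L$ is binomial, $\mathbf E[1/(L+1)]\le1/(\alpha K)$. Altogether,

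$$\frac1n\sum_i\mathbf E\|\hat\mu_iw-p_i^*\|_1\le(2+\sqrt2)\sqrt\epsilon+2\sqrt{\frac{\Omega}{\alpha K}}\le4\sqrt{\epsilon+\frac{\Omega}{\alpha K}}.$$

Finally, $\hat\mu_i$ is a function of $Y_{-i}$ and of independent coins. Given these, $X_i$ has law $\mu_i^*$, and the filter has expected error $R_{\mu_i^*}(\phi_{\hat\mu_i})$ at sample $i$. The optimal filter has expected error $R_{\mu_i^*}(\phi_{\mu_i^*})$. Applying (3) completes the proof. □

**Corollary:** For signals in $[-a,a]$, noise uniform on $[-b,b]$, and absolute error, (4) holds with $\kappa=12(a+b)$ and $\Omega=1+a/b$.

**Proof:** Let $G$ be the difference of the distribution functions of $\mu$ and $\mu'$. It vanishes outside $[-a,a]$. Both Bayes rules output a point $z$ within $b$ of $y$. For almost every $y$ and all such $z$, integration by parts gives

$$\left|\int|x-z|\,w(y|x)\,dG(x)\right|\le|G(y+b)|+|G(y-b)|+\frac1{2b}\int_{y-b}^{y+b}|G|.$$

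Integrating over $y$ shows that the risk of either rule changes by at most $3\int|G|$ when the prior changes from $\mu$ to $\mu'$. Since $\phi_\mu$ is optimal for $\mu$, the left side of (3) is at most $6\int|G|$.

Put $d=\mu w-\mu'w$. Almost everywhere, $2b\,d(y)=G(y+b)-G(y-b)$, and hence $G(x)=2b\sum_{k\ge0}d(x-(2k+1)b)$. The intervals $[-a,a]-(2k+1)b$ cover each point at most $1+a/b$ times. Thus $\int|G|\le2(a+b)\|d\|_1$. □

**Remark 1:** Condition (3) also holds for finite alphabets when the rows $w(\cdot|x)$ are linearly independent. In that case $\|\mu-\mu'\|_1$ is at most a constant times $\|\mu w-\mu'w\|_1$.

**Remark 2:** Suppose $X$ is a segment of a fixed stationary process. Let $c_k$ be $I(X_0;Y_0\mid Y_j,\,0<|j|\le k)$, which decreases to a limit $c_\infty$. Then $\Psi(0)\ge c_\infty$. Except near the ends, all $2k$ neighbors of a sample are retained in $A_{2\alpha}$ with probability at least $1-4k\alpha$. So

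$$\Psi(2\alpha)-\Psi(0)\le c_k-c_\infty+(4k\alpha+2k/n)\ln\Omega .$$

If $\Delta=o(n)$ for each $\alpha$, the excess error in (4) therefore vanishes as $n,K\to\infty$ and then $\alpha\to0$. For general signals the term $\Psi(2\alpha)-\Psi(0)$ need not be small.

## 6. The $L_2$ Metric

We now take the noise to be Gaussian.

**Theorem 2:** Let $X$ have any distribution on $\mathbb R^n$ with $\mathbf E|X|^2<\infty$. Let $0<\eta\le1$ and $K\ge1$. Suppose the box satisfies (1) at $D=(1+\eta)\sigma^2$, with redundancy $\Delta$. The output $\hat X$ of the Dithered Filter satisfies

$$\frac1n\mathbf E|\hat X-X|^2\le\Big(1+\eta+\frac1K\Big)M\big((1+2\eta)\sigma^2\big)+\frac{48\sigma^2\Delta}{\eta^2n}. \tag{6}$$

**Proof:** We use a standard change of measure, as in Russo and Zou (2016). Let $P$ be the law of a pair $(\xi,t)$ of square-integrable vectors. Suppose that under another law $Q$, the vector $\xi$ is white Gaussian noise of variance $v$, independent of $t$. Then

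$$|\mathbf E_P\langle\xi,t\rangle|\le\big(2v\,\mathrm{KL}(P\|Q)\,\mathbf E_P|t|^2\big)^{1/2}. \tag{7}$$

Indeed, $\exp(\lambda\langle\xi,t\rangle-\lambda^2v|t|^2/2)$ has mean one under $Q$. The mean of its logarithm under $P$ is therefore at most $\mathrm{KL}(P\|Q)$, and we optimize over real $\lambda$. If $\xi$ has this Gaussian law under $P$ too, we may take $Q$ to be the product of the marginals, so that the relative entropy is $I(\xi;t)$.

Put $\tau=\eta\sigma^2$ and fix $s>0$. Consider one run, with input $Z$, and an auxiliary observation $V$:

$$Z=Y+\sqrt\tau\,W,\qquad V=Z+\sqrt s\,W'.$$

Here $W,W'$ are fresh standard normal vectors. Define

$$J=S-I(D+s),\qquad C=\frac{2D(D+s)}s,\qquad M_s=M(D+s),\qquad\rho_s=\frac{C\Delta}n.$$

*Step 1: the output has little entropy given $V$.* By (1), $\mathbf E|V-g|^2\le n(D+s)$. The Gaussian maximizes entropy at a given power, so

$$I(g;V)\ge h(V)-\frac n2\ln\big(2\pi e(D+s)\big)=I(D+s).$$

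Since $H(g)\le S$, we obtain

$$H(g\mid V)\le J. \tag{8}$$

The identity of Guo, Shamai and Verdú (2005) states that $\frac{d}{d\gamma}I(1/\gamma)=\frac n2M(1/\gamma)$ for every signal of finite variance. As $M$ is nondecreasing, $I(D)-I(D+s)\le nM_s/C$. Hence

$$CJ/n\le M_s+\rho_s. \tag{9}$$

*Step 2: the error of the mean output.* Let $\bar g=\mathbf E[g|Y]$ and $t=g-\bar g$. Since $g$ and $X$ are independent given $Y$,

$$\mathbf E|g-X|^2=\mathbf E|\bar g-X|^2+\mathbf E|t|^2. \tag{10}$$

Put

$$\xi=\frac{s\sqrt\tau\,W-\tau\sqrt s\,W'}{\tau+s},\qquad v=\frac{\tau s}{\tau+s}.$$

This is white Gaussian noise of variance $v$. It is uncorrelated with $V-Y$, and therefore independent of $(X,Y,V)$. By (8),

$$I(\xi;t)\le I(\xi;g\mid Y,V)\le H(g|V)\le J.$$

The vector $W'$ is independent of $(g,X)$. Also $\mathbf E[\sqrt\tau W\mid X,Z,g]=(\tau/D)(Z-X)$, because the box sees only $Z$. Consequently

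$$\mathbf E\langle\xi,t\rangle=\mathbf E\langle\xi,g-X\rangle=\frac vD\,\mathbf E\langle Z-X,g-X\rangle.$$

Since $\mathbf E|Z-X|^2=nD$, expanding (1) gives $\mathbf E|g-X|^2\le2\mathbf E\langle Z-X,g-X\rangle$. Now (7) yields

$$\mathbf E|g-X|^2\le2\left(\frac{2D^2J}v\,\mathbf E|t|^2\right)^{1/2}\le\frac{2D^2J}v+\mathbf E|t|^2 .$$

The last term cancels against (10). Since $2D^2/v\le(1+s/\tau)C$, we conclude from (9) that

$$\frac1n\mathbf E|\bar g-X|^2\le\Big(1+\frac s\tau\Big)(M_s+\rho_s). \tag{11}$$

*Step 3: the error of one output.* Now let $t=g-\mathbf E[X|V]$ and $k=s/(D+s)$, and put

$$\xi_1=Z-(1-k)V-kX,\qquad\xi_2=Z-(1-k)V-kg .$$

The vector $\xi_1$ is white Gaussian noise of variance $kD$, independent of $(X,V)$. By (8), $I(\xi_1;t)\le I(\xi_1;g|V)\le J$.

For $\xi_2$ we use the observation that the backward channel of a good code is close to the ideal one in relative entropy (Schieler and Cuff, 2013; Kostina and Verdú, 2015). Let $P$ be the law of $(g,Z,V)$. Under $Q$, let $g$ have the same law, let $Z$ be $g$ plus independent white Gaussian noise of variance $D$, and form $V$ from $Z$ as before. Then

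$$\mathrm{KL}(P\|Q)=-h(Z|g)+\frac n2\ln(2\pi D)+\frac{\mathbf E|Z-g|^2}{2D}\le I(g;Z)-I(D)\le\Delta .$$

In particular $\Delta\ge0$. Under $Q$, the vector $\xi_2$ is white Gaussian noise of variance $kD$, independent of $(g,V)$ and hence of $t$.

Apply (7) to both vectors. Since $\xi_1-\xi_2=k(g-X)$ and $2D/k=C$,

$$\mathbf E\langle g-X,t\rangle\le\sqrt C\,(\sqrt J+\sqrt\Delta)\,(\mathbf E|t|^2)^{1/2}.$$

On the other hand, $(g-X)-t=\mathbf E[X|V]-X$, so

$$\mathbf E|g-X|^2=nM_s+2\mathbf E\langle g-X,t\rangle-\mathbf E|t|^2\le nM_s+C(\sqrt J+\sqrt\Delta)^2 .$$

By (9),

$$\frac1n\mathbf E|g-X|^2\le M_s+\big(\sqrt{M_s+\rho_s}+\sqrt{\rho_s}\big)^2. \tag{12}$$

*Step 4: averaging.* Given $Y$, the $K$ runs are independent and identically distributed, and independent of $X$. With (10) this gives

$$\mathbf E|\hat X-X|^2=\Big(1-\frac1K\Big)\mathbf E|\bar g-X|^2+\frac1K\mathbf E|g-X|^2. \tag{13}$$

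Write $M^+=M((1+2\eta)\sigma^2)$ and $\delta=\sigma^2\Delta/(\eta^2n)$.

In (11) take $s=\eta^2\sigma^2$. Then $M_s\le M^+$ and $\rho_s\le12\delta$, so the right side is at most $(1+\eta)M^++24\delta$.

In (12) take $s=\eta\sigma^2$. Then $M_s=M^+$ and $\rho_s\le12\eta\delta$. Using $(x+y)^2\le(1+\eta)x^2+(1+1/\eta)y^2$, the right side is at most

$$(2+\eta)M^++\frac{(1+\eta)^2}{\eta}\rho_s\le(2+\eta)M^++48\delta .$$

Substituting both estimates in (13) proves (6). □

**Remark 3:** The proof of (12) does not need $\tau>0$. With $D=\sigma^2$ it bounds the original Occam filter, for every $s>0$. For a fixed signal, $M=0$ and $\Delta=S$, and letting $s\to\infty$ gives residual power at most $8\sigma^2S/n$. This is the order obtained by Zafari, Chen and Jalali, and the square of Natarajan's rate. When $\rho_s$ is negligible beside $M_s$, the same inequality gives $2M(\sigma^2+s)$, a form of Donoho's factor of two for arbitrary signal distributions.

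**Remark 4:** Natarajan's $L_2$ theorem allows any independent zero-mean noise in $[-b,b]$ of variance $\sigma^2$. We do not claim (6) for such noise. For a fixed signal, however, the Dithered Filter still has residual power at most $8(b^2+\tau)S/n$. By Hoeffding's lemma, the proof of (7) applies to $\xi=Z-X$ and $t=g-X$, with $v=b^2+\tau$ and $I(\xi;t)\le S$. The bound follows from $\mathbf E|t|^2\le2\mathbf E\langle\xi,t\rangle$ and convexity.

## 7. The Limits of a Black Box

Fix Gaussian noise of variance $\sigma^2$ and a finite set of knob settings $D\ge\sigma^2$. A *$K$-call filter* sees $Y$ and runs the box at most $K$ times. It may choose inputs and settings adaptively and at random, and it sees only the decompressed sequences. Call a sequence of boxes, one for each $n$, *efficient* if at each setting it satisfies (1) with $\Delta=o(n)$.

**Theorem 3:** Fix $P>0$.

(a) Fix $K$. For every sequence of $K$-call filters, there are Gaussian signals with independent samples of variance $P$, and efficient boxes, such that

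$$\liminf_{n\to\infty}\frac{\mathbf E|\hat X-X|^2}{nM(\sigma^2)}\ge\Big(1+\frac1K\Big)\frac{P+\sigma^2}{(1+1/K)P+\sigma^2}.$$

(b) For every sequence of filters, even with full knowledge of the box, there are signals of power $P$ and efficient boxes such that $M(\sigma^2)\to0$, while

$$\liminf_{n\to\infty}\frac1n\mathbf E|\hat X-X|^2\ge\frac{P\sigma^2}{P+\sigma^2}.$$

**Proof:** (a) Let the signal have mean vector $m$. Then $I(D)=\frac n2\ln(1+P/D)$ and $M(\sigma^2)=P\sigma^2/(P+\sigma^2)$. We construct the box separately at each setting $D$.

Put $D'=(1-1/n)D$ and $c=1-D'/(P+D)$. Let $U$ be white Gaussian noise of variance $P+D$, and let $G$ be $cU$ plus independent white Gaussian noise of variance $cD'$. Then $U-G$ is independent of $G$ and has variance $D'$. Hence $I(U;G)=I(D)+O(1)$.

The strong functional representation lemma (Li and El Gamal, 2018, Theorem 1) gives $G=F(U,R)$, where the seed $R$ is independent of $U$ and, in bits, $H(G|R)\le I(U;G)+\log_2(I(U;G)+1)+4$. Draw $n^2$ independent seeds and build them into the box. On input $z$, the box chooses an index $j$ uniformly. It writes $j$, followed by a Shannon codeword for $F(z-m,R_j)$ under the law of $G$ given $R_j$. The decompressed sequence is $m+F(z-m,R_j)$. On the null set of inputs for which there is no codeword, we redefine $F$ to take a value that has one.

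As a function of the seeds, the expected loss per sample is an average of $n^2$ independent variables of mean $D'$ and variance at most $2D^2/n$. By Chebyshev's inequality, (1) fails with probability at most $2/n$. The mean of $S$ over the seeds is $I(D)+O(\log n)$. Moreover $\Delta\ge0$ when (1) holds, and $\Delta\ge-I(D)$ always. Thus $\Delta$, restricted to the event that (1) holds, has mean $O(\log n)$. By Markov's inequality, with probability $1-o(1)$ the seeds give (1) and $\Delta\le\sqrt n$ at every setting. This event does not depend on $m$.

Now draw $m$ as white Gaussian noise of variance $n$. An index repeats during the $K$ calls with probability at most $K^2/n^2$. Up to this probability, we may suppose that each call uses a fresh seed.

Inductively, $m$ has a Gaussian density given all that the filter has seen. So $z-m$ avoids the null set on which $F$ fails to simulate the channel from $U$ to $G$. The answer to the call is then $m+c(z-m)$ plus fresh Gaussian noise of variance $cD'$. This is equivalent to observing $m$ in Gaussian noise of variance

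$$\frac{cD'}{(1-c)^2}=\frac{(P+D-D')(P+D)}{D'}\ge P.$$

Given $Y$ and all the answers, $X$ is therefore spherical Gaussian, with variance per sample at least

$$v_n=\frac{P_n\sigma^2}{P_n+\sigma^2},\qquad P_n=P+\Big(\frac1n+\frac KP\Big)^{-1}.$$

Among balls of a given radius, the one centered at the mean has the greatest Gaussian measure. So the error per sample exceeds $v_n-n^{-1/4}$ with probability $1-o(1)$. Hence some fixed $m$ and some fixed seeds give both an efficient box and expected error at least $v_n-o(1)$. Since $P_n\to(1+1/K)P$, part (a) follows.

(b) There are codebooks on the sphere of radius $\sqrt{nP}$ with $\exp(\frac n2\ln(1+P/\sigma^2)-o(n))$ words and vanishing probability of decoding error in noise of variance $\sigma^2$ (Shannon, 1959). Let $X$ be uniform on such a codebook. Then $M(\sigma^2)\to0$.

The deficit $\frac n2\ln(1+P/D)-I(D)$ is the relative entropy of $X+\sqrt DN$ from white Gaussian noise of variance $P+D$. It is $o(n)$ at $D=\sigma^2$ by Fano's inequality, and hence at all larger $D$ by data processing.

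The ball of radius $(n(P+D)+n^{2/3})^{1/2}$ can be covered by $\exp(\frac n2\ln(1+P/D)+o(n))$ balls of radius $\sqrt{nD}$ (Rogers, 1963). For an input $z$ in this ball, let the box name a covering ball containing it. Otherwise let it write a flag and round each sample to a multiple of $2\sqrt D$, using $O(n+|z|^2)$ bits. The second case has vanishing probability and, by Cauchy–Schwarz, contributes $o(n)$ to the expected length. This one box is efficient for every rotation of the codebook.

With the box fixed, the filter is just a randomized function of $Y$. Rotate the codebook uniformly at random, so that $X$ is uniform on the sphere. By symmetry $\mathbf E[X|Y]$ is then a multiple of $Y$, so every such function has error at least

$$P-\frac1n\mathbf E\frac{\langle X,Y\rangle^2}{|Y|^2}\longrightarrow\frac{P\sigma^2}{P+\sigma^2}.$$

Some fixed rotation gives at least this error. □

**Remark 5:** As $P\to0$, the bound in (a) tends to $1+1/K$, and $M((1+2\eta)\sigma^2)/M(\sigma^2)$ tends to one. So no $K$-call filter satisfies (6) with a leading constant below $1+1/K$. Part (b) shows that $M((1+2\eta)\sigma^2)$ cannot be replaced by any constant multiple of $M(\sigma^2)$.

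## 8. Conclusion

Once the compressor is run on several perturbed inputs, the residual noise is governed by the bits it wastes. In Gaussian noise, $K$ runs come within a factor $1+\eta+1/K$ of the optimal error at a slightly higher noise level, plus a term proportional to the redundancy per sample. This holds for every signal distribution of finite variance. Neither the term $1/K$ nor the increase in noise level can be removed. For uniform noise, withholding samples gives an additive counterpart.

We have not determined the best dependence on $\eta$ in the redundancy term of Theorem 2, nor whether Theorem 1 has a multiplicative form.
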